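# Optimal Variance Reduction in Frequency Estimators in the Presence of Unknown Heavy Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketches summarise a data stream in few counters, and the frequency estimates they give are often judged by their variance. Pratap and Kulkarni [2021] used a control variate to remove a common baseline from the variance of Count-Sketch. A single heavy item can still make that variance arbitrarily large. We give an exactly unbiased estimator that removes both the baseline and any $s$ unknown outliers. It uses $k$ real linear counters and fully independent randomness, where $k/s$ is at least a large constant. Its variance is at most $1+O((s/k)\log(k/s))$ times that of the control variate estimator with the outliers deleted in advance. The factor does not depend on the universe size $n$ or on the size of the outliers. For $n\ge k^3/s^2$ and large $k/s$, we prove that the term $(s/k)\log(k/s)$ is necessary for every linear sketch that gives such a guarantee on all real vectors, even if bias is allowed.

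## 1 INTRODUCTION

Network traffic, search logs and sensor feeds are often too large to store, so they are kept as short linear summaries. Such data typically consist of many ordinary items and a few items with far larger counts. The large items are not known when the summary is set up, and they can dominate the error in estimating all the others.

We study point queries in the turnstile model. A vector $\mathbf f\in\mathbb R^n$ receives updates $f_j\leftarrow f_j+c$, and a query $a\in[n]$ asks for $f_a$. The standard solutions are Count-Sketch [Charikar et al., 2004] and Count-Min-Sketch [Cormode and Muthukrishnan, 2005]. Define

$$
\mathcal E_s(\mathbf f,a)=\min_{\beta\in\mathbb R}\ \min_{S\subseteq[n]\setminus\{a\},\,|S|\le s}\ \sum_{j\notin S\cup\{a\}}(f_j-\beta)^2 .
$$

In this notation, Pratap and Kulkarni [2021, Theorem 2] reduce the variance of Count-Sketch with $k$ counters to $\mathcal E_0(\mathbf f,a)/k$. If the best set $S$ were known in advance, one could discard its updates and reach $\mathcal E_s(\mathbf f,a)/k$. We determine the price of not knowing $S$.

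### 1.1 OUR APPROACH – A FITTED CONTROL VARIATE WITH A GUARD

We start from a Gaussian sketch. For a given query, one direction of the sketch carries the queried frequency. The other directions are used to fit a control variate that cancels the heavy items. This gives the right leading constant except on a rare event. On that event the error can be as large as the heavy items, so the variance is still uncontrolled.

We therefore add a few small sketches, called *guards*. Each has $O(s)$ counters and gives a crude estimate whose variance is bounded regardless of the heavy items. The first estimate is clipped to the interval spanned by the guards. All the errors are symmetric, so clipping creates no bias. Most of the work lies in constructing the guards.

### 1.2 OUR RESULTS

Linear sketches are formalised in Definition 3. Counters are real numbers, and the random choices are fully independent and are not charged as space.

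**Theorem 1.** *There are absolute constants $C_0,C_1$ such that the following holds for all integers $n,s\ge1$ and $k\ge C_0s$. There is a linear sketch with at most $k$ counters whose estimate satisfies, for every $\mathbf f\in\mathbb R^n$ and $a\in[n]$,*

$$
\mathbb E[\hat f_a]=f_a,\qquad
\mathrm{Var}[\hat f_a]\le\Big(1+C_1\frac sk\log\frac ks\Big)\frac{\mathcal E_s(\mathbf f,a)}{k}. \tag{1}
$$

*After $O(nk)$ arithmetic operations of preprocessing, an update takes $O(k)$ operations and a query takes $\mathrm{poly}(k)$.*

**Theorem 2.** *There are absolute constants $c_1,C_2>0$ such that the following holds for $s\ge1$, $k\ge C_2s$ and $n\ge k^3/s^2$. Suppose a linear sketch with $k$ counters has an estimate, possibly biased, with $\mathbb E(\hat f_a-f_a)^2\le\kappa\,\mathcal E_s(\mathbf f,a)/k$ for all $\mathbf f\in\mathbb R^n$ and all $a$. Then*

$$
\kappa\ge1+c_1\frac sk\log\frac ks .
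$$

*This remains true if $\beta$ is fixed to $0$ in the definition of $\mathcal E_s$.*

In this range, not knowing the outliers thus costs $\Theta(s\log(k/s))$ of the $k$ counters.

**Comment on the variance reduction:** The ratio $\mathcal E_0/\mathcal E_s$ is unbounded already for $s=1$. When there are no outliers, (1) exceeds $\mathcal E_0/k$ by at most the factor in parentheses. With $s=\lfloor k/C_0\rfloor$, Theorem 1 gives variance $O_p(\|\mathbf f\|_p^2/k^{2/p})$ for every $0<p\le2$ from a single sketch. For Zipfian frequencies $f_j=j^{-\alpha}$ with $\alpha>1/2$, it gives $O_\alpha(k^{-2\alpha})$, whereas $\mathcal E_0/k$ has order $1/k$ for large $n$.

No decoder for a fully random Count-Sketch, with any number of rows, achieves a multiple of $\mathcal E_1/k$. Two items $a,b$ receive identical columns with positive probability, while both unit vectors $e_a$ and $e_b$ have $\mathcal E_1(\cdot,a)=0$.

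**Comment on the overhead:** Updates are slower than those of Count-Sketch, and our constants are large. The bound does not rely on packing information into infinitely precise counters. For bounded integer frequencies, words of logarithmic length suffice, at the cost of inverse-polynomial additive terms (Corollary 12).

**Known results and sources of our tools:** The closest variance bound we know is that of Larsen et al. [2021]. They show that the median of three Count-Sketch rows has mean squared error $O(\min\{\|\mathbf f\|_2^2/k,\|\mathbf f\|_1^2/k^2\})$. These are the cases $p=2$ and $p=1$ above. Minton and Price [2014] obtain error bounds in terms of the tail of $\mathbf f$. Chen and Zhang [2017] remove both a baseline and $s$ outliers, up to a constant factor and for all items at once, with $O(s\log n)$ counters. The guarantees of these two papers exclude a failure event, so they do not bound the variance. Kang et al. [2026] relate control variates in sketching to maximum likelihood.

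Our guard applies the formula of Capon [1969] to an indefinite Toeplitz matrix. Its analysis borrows the idea of fractional moments from Aizenman and Molchanov [1993], and uses medians to raise moments as in Larsen et al. [2021]. Isolating one Gaussian column is familiar from de-biased regression [Bellec and Zhang, 2019, Celentano et al., 2020]. Lemma 10 is a variant of the $(1+\epsilon)$-approximate recovery of Price and Woodruff [2011], and our hard input is of their type, with spikes added to Gaussian noise.

**Organisation of the paper:** Section 2 collects definitions and known facts. Section 3 proves Theorems 1 and 2, and Section 4 lists open questions.

## 2 BACKGROUND

**Notations:** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb T$ for the complex unit circle and $\mathrm i=\sqrt{-1}$. The vector $v_J$ is $v$ with the entries outside $J$ set to zero, and $A_j$ is column $j$ of a matrix $A$. Logarithms are natural unless indicated. The letters $C,c$ denote positive absolute constants that may change between lines. Throughout,

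$$
\varepsilon=s/k,\qquad\delta=\varepsilon\log(1/\varepsilon),
$$

and $\varepsilon$ is below a sufficiently small absolute constant.

**Definition 3 (Linear sketch).** *A linear sketch with $k$ counters is a random matrix $A\in\mathbb R^{k\times n}$, drawn independently of $\mathbf f$. An estimate is a measurable function of $a$, $A\mathbf f$ and the random choices of the algorithm.*

**Fact 4 (Two-point inequality, Talagrand [1995, Section 3.1]).** *Let $\zeta=(\zeta_1,\dots,\zeta_s)$ have independent coordinates in $\mathbb T$, and let $\mathcal G\subseteq\mathbb T^s$ be compact. Put $\tau=\min_{\zeta',\zeta''\in\mathcal G}\#\{j:\zeta_j\notin\{\zeta'_j,\zeta''_j\}\}$. Then $\mathbb E\,2^\tau\le\Pr[\zeta\in\mathcal G]^{-2}$.*

**Fact 5 (A form of Kolmogorov's inequality).** *Let $F$ be a rational function that has no poles and satisfies $\operatorname{Im}F\ge0$ in the open upper half-plane. For $\gamma\sim N(0,1)$, we have $\mathbb E|F(\gamma)|^{1/2}\le C|F(\mathrm i)|^{1/2}$.*

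Indeed, $\operatorname{Re}\sqrt{-\mathrm iF}$ is harmonic and lies between $|F|^{1/2}/\sqrt2$ and $|F|^{1/2}$. By the mean value property and Fatou's lemma, its integral against the standard Cauchy density is at most its value at $\mathrm i$. The Gaussian density is at most twice the Cauchy density.

**Fact 6 (CoSaMP, Needell and Tropp [2009, (1.2) and Theorems 2.1, 2.2]).** *Let $\Phi$ have $q\ge Cs\log(N/s)$ rows, at most $N$ columns and independent $N(0,1/q)$ entries. With probability at least $1-e^{-cq}$, the following holds for every $s$-sparse $v$ and every vector $e$. Given $\Phi v+e$, running $6(s+1)$ iterations of CoSaMP in exact arithmetic yields an $s$-sparse $v^1$ with $\|v-v^1\|\le20\|e\|$.*

**Fact 7 (Facts from probability and information theory).**

1. *(Gaussian concentration.) If $\phi$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\Pr[|\phi-\mathbb E\phi|>Lu]\le2e^{-u^2/2}$. Also $(\mathbb E|\phi-\mathbb E\phi|^r)^{1/r}\le CL\sqrt r$ for $r\ge1$.*
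2. *(Van Trees; see Gill and Levit [1995].) Let $\theta\sim N(0,\Theta)$. Let $W$ be an independent finite mixture of nondegenerate Gaussians, with Fisher information matrix $J$. Every estimate of $\theta$ from $\theta u+W$ has mean squared error at least $(u^\top Ju+1/\Theta)^{-1}$.*
3. *(Fano.) If $\sup_u\Pr[\|V-u\|\le\rho]\le p<1$, then every estimate $\hat V$ computed from $Y$ has $\Pr[\|V-\hat V\|\le\rho]\le(I(V;Y)+\log2)/\log(1/p)$.*
4. *If $Y$ is $V$ plus independent standard Gaussian noise, then $I(V;Y)\le\mathbb E\|V\|^2/2$.*

### 2.1 REVISITING THE CONTROL VARIATE ESTIMATE

Let $X(\mathbf x)$ be the one-row Count-Sketch estimate of $x_a$. The control variate of Pratap and Kulkarni [2021] is $X(\mathbf 1)$, which has mean $1$. By linearity, their estimate is

$$
X(\mathbf f)-\beta\,(X(\mathbf 1)-1)=\beta+X(\mathbf f-\beta\mathbf 1).
$$

The best $\beta$ is the mean of the frequencies other than $f_a$, and it gives variance $\mathcal E_0(\mathbf f,a)/k$. Our estimate has the form on the right, with $\beta$ estimated from separate counters and $X$ replaced by a nonlinear rule.

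## 3 ANALYSIS

### 3.1 PROOF OF THEOREM 1

Until Step 4, fix a vector $\mathbf x\in\mathbb R^n$, a query $a$ and a set $S\subseteq[n]\setminus\{a\}$ with $|S|\le s$. Put

$$
\sigma^2=\sum_{j\notin S\cup\{a\}}x_j^2 .
$$

The algorithms know neither $S$ nor $\sigma$.

#### Step 1: A polynomial that cancels the heavy items

**Lemma 8.** *Let $\zeta_1,\dots,\zeta_s$ be independent and uniform on $\mathbb T$. Let $\Lambda$ be the least value of $\max_{\mathbb T}|Q|$ over polynomials $Q$ of degree at most $9s$ with $Q(1)=1$ and $Q(\zeta_j)=0$ for all $j$. Then $\mathbb E\Lambda^{1/8}\le C$.*

*Proof.* Let $\mathcal G$ be the compact set of tuples that admit such a polynomial with degree at most $4s$ and maximum modulus at most $\sqrt2$. We first show that $\Pr[\zeta\in\mathcal G]\ge1/2$.

Put $u(z)=(4s)^{-1/2}(1,z,\dots,z^{4s-1})^\top$, and let $\Pi$ project onto the span of the $u(\zeta_j)$. For an independent uniform $z$, rotation invariance gives

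$$
\mathbb E\|\Pi u(1)\|^2=\mathbb E\|\Pi u(z)\|^2=\mathbb E\operatorname{tr}\Pi/(4s)\le1/4 .
$$

So $v=u(1)-\Pi u(1)$ has $\|v\|^2\ge1/2$ with probability at least $1/2$. In that case the polynomial $v^*u(z)/\|v\|^2$ shows that $\zeta\in\mathcal G$.

Fact 4 now gives $\Pr[\tau=t]\le4\cdot2^{-t}$. On this event, the product of two polynomials belonging to tuples of $\mathcal G$ vanishes at all but at most $t$ of the $\zeta_j$. It has degree at most $8s$, value $1$ at $1$, and modulus at most $2$.

If $t\ge1$, write each remaining point as $\zeta_j=e^{\pm\mathrm i\pi U_j}$ with $U_j\in(0,1]$, and multiply by

$$
\frac{z^{d_j}-\zeta_j^{d_j}}{1-\zeta_j^{d_j}},\qquad d_j=\min\{\lfloor s/t\rfloor,\lfloor1/U_j\rfloor\}.
$$

These factors add at most $s$ to the degree. Since $d_jU_j\le1$, we have $|1-\zeta_j^{d_j}|\ge2d_jU_j\ge\min\{sU_j/t,1\}$. Hence, on $\{\tau=t\}$,

$$
\Lambda\le2^{t+1}W_t,\qquad W_t=\prod_{j=1}^s\max\Big\{1,\frac t{sU_j}\Big\}.
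$$

Unconditionally, the $U_j$ are independent and uniform. So for $0\le t\le s$ we have $\mathbb EW_t^{1/2}=(1+t/s)^s\le e^t$, and thus $\mathbb EW_t^{1/4}\le e^{t/2}$. By Cauchy–Schwarz,

$$
\mathbb E\Lambda^{1/8}\le\sum_{t\ge0}2^{(t+1)/8}\cdot2^{1-t/2}\cdot e^{t/4}.
$$

The series converges because $\frac38\log2>\frac14$. ∎

#### Step 2: The guard

Let $K=11s$. Let $\mathcal P$ be the space of complex polynomials of degree at most $K$.

> **Algorithm 1: Toeplitz estimate**
>
> **Initialize:** Draw independent uniform $z_j\in\mathbb T$ and $g_j\sim N(0,1)$ for $j\in[n]$.
>
> **Process:** Maintain $y_\ell=\sum_jg_jx_jz_j^\ell$ for $0\le\ell\le K$. These $2K+1$ real counters determine the Hermitian form $T(P,Q)=\sum_jg_jx_jP(z_j)\overline{Q(z_j)}$ on $\mathcal P$.
>
> **Output:** Let $\mathcal P_a=\{Q\in\mathcal P:Q(z_a)=0\}$. Find $P\in\mathcal P$ with $P(z_a)=1$ and $T(P,Q)=0$ for all $Q\in\mathcal P_a$. Report $T(P,1)/g_a$.

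A *guard* is the median of $129$ independent copies of Algorithm 1.

**Lemma 9.** *A guard $R$ is almost surely well defined and real. Its error $R-x_a$ is symmetric about zero, and $\mathbb E(R-x_a)^2\le C\sigma^2/s$.*

*Proof.* Consider one copy. The nodes $z_j$ are almost surely distinct. Let $T^-$ be the form $T$ with the term $j=a$ omitted. The equations for $P$ are the same for $T$ and $T^-$. So the error is $F/g_a$, where

$$
F=T^-(P,1)=T^-(P,W)\quad\text{for every }W\in\mathcal P\text{ with }W(z_a)=1. \tag{2}
$$

Taking $W=P$ shows that $F$ is real. Taking $W$ to be another solution and using Hermitian symmetry shows that all solutions give the same $F$. Since $F$ does not involve $g_a$, the error is symmetric.

If at most $K$ of the $x_j$ with $j\ne a$ are nonzero, a polynomial vanishing at their nodes is a solution, and $F=0$. Assume from now on that more than $K$ are nonzero. The form $T^-$ is positive definite when $g=\mathbf x$. Its determinant on $\mathcal P_a$ is therefore a nonzero polynomial in $g$, and almost surely $P$ exists and is unique.

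*A test polynomial.* Fix the nodes. Put $r=1-1/s$ and

$$
\omega_j=\frac1{s^2|1-r\bar z_az_j|^2}=\frac1{1+rs^2|z_j-z_a|^2}\le1 .
$$

For $j\ne a$, the average of $\omega_j$ over $z_a$ is $s^{-2}/(1-r^2)\le1/s$.

Apply Lemma 8 to the points $\bar z_az_j$ for $j\in S$, adding independent points if $|S|<s$. Let $Q$ attain $\Lambda$. Put $D(z)=s^{-1}\sum_{\ell=0}^{s-1}z^\ell$, so that $|D(z)|^2\le\min\{1,4/(s^2|z-1|^2)\}$ on $\mathbb T$. Then $W(z)=Q(\bar z_az)D(\bar z_az)^2$ lies in $\mathcal P$ and satisfies

$$
W(z_a)=1,\qquad W(z_j)=0\ \ (j\in S),\qquad|W(z_j)|\le5\Lambda\omega_j . \tag{3}
$$

*Averaging along one Gaussian direction.* Let $L=\{j\notin S\cup\{a\}:x_j\ne0\}$, which is nonempty. Define

$$
\lambda=\Big(\sum_{j\in L}x_j^2\omega_j^2\Big)^{1/2},\qquad b_j=x_j^2\omega_j/\lambda>0\quad(j\in L).
$$

Let $e$ be the unit vector with entries $x_j\omega_j/\lambda$ on $L$ and zero elsewhere. Write $g=g'+\gamma e$ with $g'\perp e$. Then $\gamma\sim N(0,1)$ is independent of $g'$, and $g'$ is centred with covariance at most $I$. The form $T^-$ becomes

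$$
T_\gamma(P,Q)=\sum_{j\ne a}g'_jx_jP(z_j)\overline{Q(z_j)}+\gamma\langle MP,MQ\rangle,\qquad MP=\big(\sqrt{b_j}P(z_j)\big)_{j\in L},
$$

where the inner product is linear in its first argument.

For almost every $g'$, this form is nondegenerate on $\mathcal P_a$ for some real $\gamma$. It is then nondegenerate whenever $\operatorname{Im}\gamma>0$. To see this, note that a kernel vector $P$ satisfies $0=\operatorname{Im}T_\gamma(P,P)=\operatorname{Im}\gamma\,\|MP\|^2$. It therefore lies in the kernel for every $\gamma$, and must be zero.

So the solution $P_\gamma$ and the value $F(\gamma)=T_\gamma(P_\gamma,1)$ are rational in $\gamma$, with no poles in the upper half-plane. Identity (2) holds there too, and gives

$$
\operatorname{Im}F(\gamma)=\operatorname{Im}\gamma\,\|MP_\gamma\|^2\ge0. \tag{4}
$$

Thus Fact 5 applies, and it remains to bound $F(\mathrm i)$.

*The value at $\gamma=\mathrm i$.* By (2) and (3), the heavy items drop out:

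$$
F(\mathrm i)=\langle MP_{\mathrm i},\eta\rangle,\qquad\eta_j=(g'_jx_j-\mathrm ib_j)W(z_j)/\sqrt{b_j}\quad(j\in L).
$$

Let $\Pi$ project onto the range of $M$. By (4),

$$
|F(\mathrm i)|\le\|MP_{\mathrm i}\|\,\|\Pi\eta\|\le|F(\mathrm i)|^{1/2}\|\Pi\eta\|,
$$

so $|F(\mathrm i)|\le\|\Pi\eta\|^2$. Taking the expectation over $g'$ and using (3) gives

$$
\mathbb E_{g'}|F(\mathrm i)|\le\sum_{j\in L}\Big(\Pi_{jj}\frac{x_j^2}{b_j}+b_j\Big)|W(z_j)|^2\le25\Lambda^2\lambda\Big(\sum_{j\in L}\Pi_{jj}\omega_j+1\Big). \tag{5}
$$

The projection $\Pi$ depends on $z_a$, but only through one extra dimension. Multiplying coordinates by unit complex numbers does not change the diagonal of a projection. After such a change, the range of $M$ consists of the vectors

$$
\big(x_jP(z_j)/(1-r\bar z_az_j)\big)_{j\in L},\qquad P\in\mathcal P .
$$

By polynomial division, these lie in the sum of $\mathcal U=\{(x_jP(z_j))_{j\in L}:P\in\mathcal P\}$ and a single line. Let $p_j$ be the diagonal entries of the projection onto $\mathcal U$. Since $\omega_j\le1$,

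$$
\sum_{j\in L}\Pi_{jj}\omega_j\le1+H,\qquad H=\sum_{j\in L}p_j\omega_j .
$$

The $p_j$ do not depend on $z_a$ and sum to at most $K+1$. Hence $\mathbb EH\le(K+1)/s\le12$. Likewise $\mathbb E\lambda^2\le\sigma^2/s$.

*Conclusion.* Fact 5, inequality (5) and $\mathbb E|g_a|^{-1/2}<\infty$ give, for fixed nodes,

$$
\mathbb E_g|F/g_a|^{1/2}\le C\big(\Lambda^2\lambda(2+H)\big)^{1/2}.
$$

Apply Jensen's inequality, and then Hölder's inequality over the nodes with exponents $2,4,4$. By Lemma 8,

$$
\mathbb E|F/g_a|^{1/32}\le C(\mathbb E\Lambda^{1/8})^{1/2}(\mathbb E\lambda^{1/8})^{1/4}\big(\mathbb E(2+H)^{1/8}\big)^{1/4}\le C(\sigma/\sqrt s)^{1/32}.
$$

The median errs by more than $u\sigma/\sqrt s$ only if at least $65$ copies do. By Markov's inequality and independence, this has probability at most $Cu^{-65/32}$. Since $65/32>2$, integration gives the second moment bound. Finally, the median of an odd number of independent symmetric errors is symmetric. ∎

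#### Step 3: The fitted control variate

Let $N=\lceil s\varepsilon^{-4}\rceil$, and let $m$ be an integer with $k/2\le m\le k$.

**Lemma 10.** *Let $G'$ be an $(m-1)\times(N-1)$ standard Gaussian matrix. There is a $\mathrm{poly}(k)$-time rule that computes a vector $\hat v$ from $G'$ and $G'v$, with the following property. For each fixed $v$ and each set $S'$ with $|S'|\le s$, with probability at least $1-C\varepsilon^4$,*

$$
\|v-\hat v\|^2\le(1+C\delta)\|v-v_{S'}\|^2 .
$$

*Proof.* Put $\rho=\|v-v_{S'}\|$ and $q=\lfloor(m-1)/2\rfloor\ge k/5$. Let $\Phi_1,\Phi_2$ be disjoint blocks of $q$ rows of $G'$, scaled by $q^{-1/2}$.

Since $\delta$ is small, Fact 6 applies to $\Phi_1$. Except with probability $2e^{-cq}\le C\varepsilon^4$, its conclusion holds and $\|\Phi_1(v-v_{S'})\|\le2\rho$. CoSaMP then returns an $s$-sparse $v^1$ such that $w=v-v^1$ has $\|w\|\le41\rho$. Condition on such a $\Phi_1$. Choose a set $J$ of size $2s$ containing $S'$ and the support of $v^1$, so that $\|w_{J^c}\|\le\rho$.

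Compute $u=\Phi_2^\top\Phi_2w$. Let $I$ index its $4s$ largest entries in absolute value, and output $\hat v=v^1+u_I$.

If $w=0$ we are done. Otherwise, decomposing the rows of $\Phi_2$ along $w$ shows that $\xi=u-w$ is distributed as

$$
(\chi/q-1)\,w+\frac{\sqrt\chi}{q}\,\|w\|\,\psi^\perp .
$$

Here $\chi\sim\chi_q^2$, and $\psi^\perp$ is an independent standard Gaussian vector in $w^\perp$. There are at most $\exp(Cs\log(1/\varepsilon))$ sets of $4s$ coordinates. By Fact 7(1) and a union bound, with probability at least $1-\varepsilon^4$, we have $|\chi/q-1|\le C\sqrt\delta$ and $\|\psi^\perp_B\|^2\le Cs\log(1/\varepsilon)$ for all such sets $B$. Then

$$
\Delta:=\max_{|B|\le4s}\|\xi_B\|\le C\sqrt\delta\,\rho .
$$

Since $|I\setminus J|\ge2|J\setminus I|$, the choice of $I$ gives $\|u_{J\setminus I}\|\le\|u_{I\setminus J}\|/\sqrt2$. Hence $\|w_{J\setminus I}\|\le\|w_{I\setminus J}\|/\sqrt2+2\Delta$, and so $\|w_{J\setminus I}\|^2\le\|w_{I\setminus J}\|^2+8\Delta^2$. Therefore

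$$
\|v-\hat v\|^2=\|w_{J^c}\|^2-\|w_{I\setminus J}\|^2+\|w_{J\setminus I}\|^2+\|\xi_I\|^2\le\rho^2+9\Delta^2 .\qquad∎
$$

> **Algorithm 2: Gaussian estimate with a fitted control variate**
>
> **Initialize:** Draw fully random functions $h:[n]\to[N]$ and $g:[n]\to\{\pm1\}$, and an $m\times N$ standard Gaussian matrix $G$.
>
> **Process:** Maintain the $m$ counters $y=Gv$, where $v_b=\sum_{h(j)=b}g(j)x_j$.
>
> **Output:** Let $b=h(a)$. Choose an orthogonal matrix $O$, depending only on $G_b$, with $OG_b=\|G_b\|e_1$. Delete column $b$ of $OG$, and call the first row of the result $\psi^\top$ and the rest $G'$. The last $m-1$ entries of $Oy$ equal $G'v_{-b}$, where $v_{-b}$ is $v$ without entry $b$. Compute $\hat v$ from them by Lemma 10, and report
> $$X=g(a)\big((Oy)_1-\psi^\top\hat v\big)/\|G_b\| .$$

**Lemma 11.** *The error $X-x_a$ is symmetric. There is an event $\mathcal B$, determined by the random choices of Algorithm 2, such that $\Pr[\mathcal B]\le C\varepsilon^4$ and*

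$$
\mathbb E\big[(X-x_a)^2\mathbf 1_{\mathcal B^c}\big]\le\frac{\sigma^2}N+(1+C\delta)\frac{\sigma^2}{m-2}.
$$

*Proof.* By rotation invariance, $G_b$, $\psi$ and $G'$ are independent and standard Gaussian, and they are independent of $h$ and $g$. The error is

$$
X-x_a=g(a)\Big(\sum_{j\ne a,\ h(j)=b}g(j)x_j+\frac{\psi^\top(v_{-b}-\hat v)}{\|G_b\|}\Big).
$$

The bracket does not involve $g(a)$, which proves symmetry.

Let $\mathcal B$ be the event that $b\in h(S)$, or that the bound of Lemma 10 fails for $v_{-b}$ and $S'=h(S)\setminus\{b\}$. Its probability is at most $s/N+C\varepsilon^4\le C\varepsilon^4$. It depends only on $h$, $g$ and $G'$, so averaging over $\psi$ removes the cross term in the square.

On $\mathcal B^c$, the first sum contains no item of $S$, so it contributes at most $\sigma^2/N$. The entries of $v$ outside $h(S)\cup\{b\}$ have expected total square at most $\sigma^2$. Together with $\mathbb E\|G_b\|^{-2}=1/(m-2)$, this bounds the second contribution. ∎

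#### Step 4: Combining the estimates

If $n\le k$, store $\mathbf f$ itself. Otherwise use the following sketch, whose three parts are independent.

> **Algorithm 3: The full estimator**
>
> **Initialize:** Choose $d=4s+5$ disjoint uniformly random subsets of $[n]$, each of size $w=\lfloor n/d\rfloor$, with one counter for the sum over each. Set up $t=\lceil4\log_2(1/\varepsilon)\rceil$ guards. Give the remaining $m$ counters to Algorithm 2. Precompute the sketch of $\mathbf 1$.
>
> **Process:** Maintain all three parts for $\mathbf f$.
>
> **Output:** Let $\hat\beta$ be the median of the $d$ subset means. By linearity, form the other counters for $\mathbf x=\mathbf f-\hat\beta\mathbf 1$. Compute $X$ and the guards $R_1,\dots,R_t$. Let $Y$ be the point of $[\min_iR_i,\max_iR_i]$ nearest to $X$. Report $\hat f_a=\hat\beta+Y$.

*Proof of Theorem 1.* The first two parts use $O(s\log(1/\varepsilon))=O(\delta k)$ counters. So $m\ge k/2$ and $1/(m-2)\le(1+C\delta)/k$. Let $(S,\beta)$ attain $\mathcal E=\mathcal E_s(\mathbf f,a)$. Condition on the subsets, which fixes $\mathbf x$ and $\sigma$.

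The error $Y-x_a$ is an odd function of the independent symmetric errors of $X,R_1,\dots,R_t$. Hence it is symmetric.

Put $\Sigma=\sum_i(R_i-x_a)^2$. We always have $(Y-x_a)^2\le\Sigma$. Let $\mathcal O$ be the event that the guard errors are all positive or all negative. Outside $\mathcal O$, the interval contains $x_a$, so $|Y-x_a|\le|X-x_a|$. Given the absolute values of the guard errors, $\mathcal O$ has probability at most $2^{1-t}\le2\varepsilon^4$. Also $\mathcal B$ is independent of $\Sigma$. Lemmas 9 and 11 therefore give

$$
\mathbb E(Y-x_a)^2\le\frac{\sigma^2}N+(1+C\delta)\frac{\sigma^2}{m-2}+C\varepsilon^4t\,\frac{\sigma^2}s\le(1+C\delta)\frac{\sigma^2}k. \tag{6}
$$

It remains to average over the subsets. Put $r_j=f_j-\beta$ outside $S\cup\{a\}$, and $r_j=0$ on that set. Then $\|r\|^2=\mathcal E$, and the optimality of $\beta$ gives $\sum_jr_j=0$. Consequently

$$
\sigma^2\le\mathcal E+n(\hat\beta-\beta)^2 .
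$$

The mean $\bar r_i$ of $r$ over subset $i$ comes from sampling without replacement, so $\mathbb E\bar r_i^2\le\mathcal E/(nw)$. At least $2s+3$ subset means of $\mathbf f$ are at least as far from $\beta$ as $\hat\beta$ is. At least $s+2\ge d/4$ of these subsets avoid $S\cup\{a\}$. Thus $(\hat\beta-\beta)^2\le(4/d)\sum_i\bar r_i^2$, and

$$
\mathbb E\sigma^2\le(1+4/w)\,\mathcal E\le(1+72\varepsilon)\,\mathcal E .
$$

With (6), this gives the mean squared error bound in (1). The error $\hat f_a-f_a=Y-x_a$ is symmetric and integrable, so the estimate is unbiased.

An update evaluates one column of the sketch, and preprocessing sums all $n$ columns. A query performs polynomially many linear algebra and sorting operations in dimension $O(k^4)$. ∎

**How to store the counters:** As in Pratap and Kulkarni [2021], the sketch of $\mathbf 1$ is an array of at most $k$ numbers that does not depend on the stream. The counters that do depend on the stream can be made short, because Theorem 1 holds for all real inputs.

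**Corollary 12.** *Let $k\ge C_0s$, $M\ge1$ and $0<\alpha<1/2$. Suppose $\mathbf f$ has integer entries with $|f_j|\le M$ throughout the stream. Then $k$ integer counters of $O(\log(nM/\alpha))$ bits give an estimate with absolute bias at most $\alpha$, whose mean squared error is at most the bound in (1) plus $\alpha$. The random matrix is not charged, and queries use real arithmetic.*

*Proof.* Assume $n>k$. Let the rows of $U$ be an orthonormal basis of the row space of the sketch, so that $U\mathbf f$ determines the counters. Let $B\le CnM^2$ be the bound in (1).

Adding $N(0,\nu^2I)$ noise to $U\mathbf f$ at query time is equivalent to sketching $\mathbf f+\nu\xi$ with $\xi\sim N(0,I_n)$. By Theorem 1, the resulting estimate has mean $f_a$ and variance at most $B+Cn\nu^2$. Choose $\nu$ so that the last term is $\alpha/2$.

Clip the estimate to $[-H,H]$, where $H\ge2M$. This does not increase the squared error. Since $(u-H/2)_+\le u^2/(2H)$, it moves the mean by at most $(B+1)/(2H)$.

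Finally, round the entries of $U$ to multiples of $\rho$, and store the counters in units of $\rho$. The law of the noisy counters changes by at most $\sqrt k\,nM\rho/\nu$ in total variation. The mean changes by at most $2H$ times this amount, and the mean squared error by at most $4H^2$ times it. Take $H$, and then $1/\rho$, to be sufficiently large polynomials in $nM/\alpha$. ∎

### 3.2 PROOF OF THEOREM 2

*Proof.* By changing basis and adding rows if necessary, assume $AA^\top=I_k$. Put $\mu=\frac12\log(1/\varepsilon)$ and $\gamma=\mu/32$. For a query $a$, take the random input

$$
\mathbf f=\theta e_a+\xi+\eta,\qquad\eta=\sqrt{\gamma n/k}\,\sum_{i=1}^s\pm e_{j_i}.
$$

Here $\theta\sim N(0,\Theta)$, $\xi\sim N(0,I_n)$, the signs and the indices $j_i\in[n]$ are uniform, and all are independent.

Even with $\beta=0$, we have $\mathcal E_s(\mathbf f,a)\le\|\xi\|^2$. Also $\mathbb E(\xi_a+\eta_a)^2=1+\gamma\varepsilon\le2$. The assumed guarantee and the triangle inequality give

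$$
\mathbb E(\hat f_a-\theta)^2\le\big(\sqrt{\kappa n/k}+\sqrt2\big)^2. \tag{7}
$$

*Reduction to Fisher information.* Fix $A$. The sketch is $\theta A_a+W$, where $W=A\eta+A\xi$ and $A\xi\sim N(0,I_k)$. The score of $W$ is $-\mathbb E[A\xi\mid W]$, so its Fisher information matrix is

$$
J=I_k-\mathbb E\,\mathrm{Cov}(A\eta\mid W).
$$

Thus $J\preceq I_k$ and $\operatorname{tr}J=k-\mathsf m$, where $\mathsf m$ is the minimum mean squared error in estimating $A\eta$ from $W$.

Apply Fact 7(2) for each $A$, average (7) over $a$, and let $\Theta\to\infty$. By monotone convergence,

$$
\big(\sqrt\kappa+\sqrt{2k/n}\big)^2\ge\mathbb E_A\Gamma(A),\qquad\Gamma(A)=\frac k{n^2}\sum_{a=1}^n\frac1{A_a^\top JA_a}, \tag{8}
$$

with $1/0=\infty$. We show that $\Gamma(A)\ge1+\delta/1024$ for every $A$.

The numbers $\pi_j=n\|A_j\|^2/k$ have average $1$. Call $j$ *regular* if $1/2\le\pi_j\le2$. If fewer than half of the indices are regular, then

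$$
\Gamma(A)\ge\frac1n\sum_j\frac1{\pi_j}=1+\frac1n\sum_j\Big(\pi_j+\frac1{\pi_j}-2\Big)\ge\frac54 .
$$

So assume that at least half are regular. Since $\sum_aA_a^\top JA_a=\operatorname{tr}J$, the inequality of arithmetic and harmonic means gives

$$
\Gamma(A)\ge k/(k-\mathsf m)\ge1+\mathsf m/k. \tag{9}
$$

*The spikes cannot be estimated.* Reveal which $j_i$ are regular, together with the indices and signs of the other spikes. This can only reduce $\mathsf m$. Let $r\le s$ be the number of regular spikes, so that $\mathbb Er\ge s/2$.

Given $r\ge1$, the remaining task is to estimate $\sqrt\gamma\,V$ from $\sqrt\gamma\,V+A\xi$, where $V=v_1+\dots+v_r$. The $v_i$ are independent copies of $v=\pm\sqrt{n/k}\,A_j$ with $j$ a uniform regular index. Hence

$$
1/2\le\|v\|^2\le2,\qquad\mathbb E\,vv^\top\preceq(2/k)I_k .
$$

Let $\psi\sim N(0,I_k)$ and $\phi(\psi)=\mathbb E_v\cos(\sqrt{2\mu}\,\psi^\top v)$. Then $0\le\mathbb E\phi=\mathbb Ee^{-\mu\|v\|^2}\le\varepsilon^{1/4}$, and $\phi$ is $2\sqrt{\mu/k}$-Lipschitz. For small $\varepsilon$, Fact 7(1) gives

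$$
(\mathbb E|\phi|^r)^{1/r}\le\varepsilon^{1/4}+C\sqrt{\mu\varepsilon}\le2\varepsilon^{1/4}=2e^{-\mu/2}.
$$

For every $u\in\mathbb R^k$, the formula for the Gaussian characteristic function yields

$$
\mathbb Ee^{-\mu\|V-u\|^2}=\mathbb E_\psi\big[e^{-\mathrm i\sqrt{2\mu}\,\psi^\top u}\phi(\psi)^r\big]\le(2e^{-\mu/2})^r .
$$

By Markov's inequality, and since $\mu$ is large,

$$
\Pr\big[\|V-u\|^2\le r/4\big]\le(2e^{-\mu/4})^r\le e^{-\mu r/8}.
$$

By Fact 7(4), the observation carries at most $\gamma\,\mathbb E\|V\|^2/2\le\gamma r$ nats about $V$. By Fact 7(3), any estimate of $V$ has squared error at most $r/4$ with probability at most

$$
\frac{\gamma r+\log2}{\mu r/8}\le\frac14+\frac{8\log2}\mu\le\frac12 .
$$

Its mean squared error is therefore at least $r/8$. Multiplying by $\gamma$ and averaging over $r$ gives $\mathsf m\ge\gamma s/16=k\delta/1024$. With (9), this proves the bound on $\Gamma(A)$.

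Finally, $n\ge k^3/s^2$ implies $\sqrt{2k/n}\le\sqrt2\,\varepsilon$. So (8) gives $\kappa\ge1+\delta/1024-4\varepsilon$. This is at least $1+\delta/2048$ once $k/s$ is a sufficiently large constant. ∎

## 4 CONCLUSION

A linear sketch can remove a baseline and $s$ unknown outliers from the variance of an unbiased frequency estimate. For large $k/s$ and $n\ge k^3/s^2$, the best possible factor in front of $\mathcal E_s(\mathbf f,a)/k$ is $1+\Theta((s/k)\log(k/s))$.

The results are theoretical, and we have run no experiments. It remains open to find the exact coefficient of the second-order term, to obtain the bound with a short random seed and faster updates, and to replace the constant baseline by a general subspace of control variates.
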